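# A Short Proof of the Geometric Programming Duals of Channel Capacity and Rate Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chiang and Boyd showed that the Lagrange duals of channel capacity with input cost and of rate distortion are geometric programs with no duality gap. We give an elementary proof of both theorems, for finite alphabets, finite costs and distortions, and every feasible budget, including the smallest. A Blahut–Arimoto step satisfies any prescribed weighted average of the dual constraints. Reweighting and averaging such steps satisfies all the constraints at once, with a loss that tends to zero. The proof uses no separation or minimax theorem, no optimality conditions, and no primal optimizer. Its only inequality is $\log t\le t-1$. The same argument proves strong duality for the corrected geometric program for rate distortion with state information.**

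***Index Terms*—Blahut–Arimoto algorithm, channel capacity, duality, geometric programming, multiplicative weights, rate distortion.**

## I. Introduction

### A. Overview

Shannon observed a "curious and provocative duality" between a source with a distortion measure and a channel with input costs [18]. Chiang and Boyd [6] expressed it by showing that the Lagrange duals of both problems are geometric programs, whose optimal values are the capacity $C(S)$ and the rate distortion function $R(D)$. Equivalent formulas go back to [2], [7], [8], [12].

Writing down these programs is a short calculation. The substance of the theorems is the absence of a duality gap. In [6] this is deduced from Slater's theorem, which rests on separation of convex sets [4]. One can also quote a minimax theorem. The shortest direct proofs we know combine the arguments of [7], [12], [15], [17] and take three steps. They obtain a multiplier from the concavity of $C$ or the convexity of $R$, select a primal optimizer, and perturb it toward each letter. The perturbation requires care at zero probabilities, and the smallest feasible budget requires a further limit.

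This paper gives a proof that needs none of these steps. Each dual program has one constraint per letter, and the difficulty is to satisfy them all together. A single weighted average of them can be satisfied by an explicit formula. Lemma 1 passes from averages to the individual constraints, and Lemma 2 selects the price of cost or distortion. Sections II and III prove the two theorems from these lemmas. Section III-C treats state information, and Section IV compares the two proofs. The Appendix covers several budgets and attainment of the dual optimum.

The theorems are not new, and the ingredients have well-known sources. The explicit formulas and the inequalities they satisfy are those of Arimoto [1] and Blahut [3]. Choosing a new price at each step is the idea of the constrained algorithms of Hayashi [13], [14] and Chen *et al.* [5]. These works are the closest to ours. They prove convergence of an algorithm by comparing its iterates with a primal optimizer. Lemma 1 is a special case of a theorem of Fan, Glicksberg, and Hoffman [10]. We prove it by Arimoto's telescoping, arranged as in the multiplicative weights proof of the minimax theorem by Freund and Schapire [11]. Averaging iterates to obtain dual solutions is also familiar in optimization [16]. Our contribution is to show that these pieces alone form a complete proof of the duality theorems. No result from these works is assumed.

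All alphabets are finite, logarithms are natural, and $0\log0=0$. Distributions are row vectors, and a distribution is *positive* if all its entries are. We write $\succeq$ for componentwise inequality and $\mathrm{KL}(\boldsymbol x\|\boldsymbol u)=\sum_kx_k\log(x_k/u_k)$. The optimal value of a program is its infimum or supremum.

### B. Geometric Programming and Reweighting

A geometric program in convex form has objective and constraint functions of the type $\log\sum_ke^{y_k}$, with each $y_k$ affine in the variables. Exponentiating the variables and the functions gives its standard form.

Let $\boldsymbol x$ be a distribution, and let $\boldsymbol b\succeq0$ have $b_k>0$ wherever $x_k>0$. Applying $\log t\le t-1$ to $t=b_k/(x_k\sum_lb_l)$ gives Gibbs' inequality

$$\sum_kx_k\log\frac{b_k}{x_k}\le\log\sum_kb_k,\tag{1}$$

with equality when $\boldsymbol x$ is proportional to $\boldsymbol b$. In particular, KL is nonnegative. Taking $b_k=e^{y_k}$ shows that $\log\sum_ke^{y_k}$ is a maximum of affine functions of $\boldsymbol y$, and is therefore convex.

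*Lemma 1:* Let $g_1,\dots,g_n$ be real convex functions on a convex set, and let $V\in\mathbf R$. If

$$\inf_\theta\ \log\sum_ku_ke^{g_k(\theta)}\le V$$

for every positive distribution $\boldsymbol u$, then $\inf_\theta\max_kg_k(\theta)\le V$.

*Proof:* Fix $c>V$. Given $\theta_1,\dots,\theta_t$, put

$$\Phi_t=\sum_ke^{g_k(\theta_1)+\dots+g_k(\theta_t)},\qquad\Phi_0=n.$$

The hypothesis, with $u_k$ proportional to the $k$th term of this sum, supplies $\theta_{t+1}$ with $\Phi_{t+1}\le e^c\Phi_t$. Hence every term of $\Phi_T$ is at most $ne^{cT}$. By convexity,

$$g_k\Big(\frac1T\sum_{t=1}^T\theta_t\Big)\le\frac1T\sum_{t=1}^Tg_k(\theta_t)\le c+\frac{\log n}{T}\qquad\text{for every }k.$$

Let $T\to\infty$ and $c\downarrow V$. □

The second lemma says to raise the price until the budget is met.

*Lemma 2:* Let $a$ and $h$ be continuous real functions on $[0,\infty]$. Suppose that $h(\infty)\le0$, and that $a(\gamma)\le V$ whenever $h(\gamma)\le0$. Then

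$$\inf_{0\le\gamma<\infty}\,[a(\gamma)-\gamma h(\gamma)]\le V.$$

*Proof:* Let $\gamma^*\in[0,\infty]$ be the first point where $h\le0$, so that $a(\gamma^*)\le V$. If $\gamma^*=0$, take $\gamma=0$. Otherwise $a(\gamma)-\gamma h(\gamma)\le a(\gamma)$ for all $\gamma<\gamma^*$, and we let $\gamma\uparrow\gamma^*$. □

## II. Duality for Channel Capacity

### A. The Primal Problem

Let $\boldsymbol P$ be an $N\times M$ channel matrix with row entropies $r_i=-\sum_jP_{ij}\log P_{ij}$. Input letter $i$ has a finite cost $s_i\ge0$, and the budget is $S\ge S_{\min}=\min_is_i$. The capacity $C(S)$ is the optimal value of

$$\begin{array}{ll}\text{maximize}&-\boldsymbol{pr}-\sum_jq_j\log q_j\\ \text{subject to}&\boldsymbol{pP}=\boldsymbol q,\quad\boldsymbol{p1}=1,\quad\boldsymbol{ps}\le S\end{array}\tag{2}$$

over $\boldsymbol p,\boldsymbol q\succeq0$. When $\boldsymbol q=\boldsymbol{pP}$, the objective is the mutual information $I(\boldsymbol p)$, a continuous function of the distribution $\boldsymbol p$.

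Here and in Section III, the sign constraints are part of the domain. Giving them multipliers, as in [6], only adds slack variables to the dual.

### B. Geometric Programming Dual

*Proposition 1 ([6, Prop. 1]):* Let $S\ge S_{\min}$. After one multiplier is minimized out, the Lagrange dual of (2) is the geometric program

$$\begin{array}{ll}\text{minimize}&\log\sum_je^{\alpha_j}+\gamma S\\ \text{subject to}&\boldsymbol{P\alpha}+\gamma\boldsymbol s+\boldsymbol r\succeq0,\quad\gamma\ge0.\end{array}\tag{3}$$

With $z_j=e^{\alpha_j}$, $w=e^\gamma$, and the objective exponentiated, its standard form is

$$\begin{array}{ll}\text{minimize}&w^S\sum_jz_j\\ \text{subject to}&w^{s_i}\prod_jz_j^{P_{ij}}\ge e^{-r_i}\ \text{ for all }i,\quad w\ge1.\end{array}$$

- *Weak duality.* The objective of (3) is at least $C(S)$ at every feasible point.
- *Strong duality.* The infimum in (3) equals $C(S)$.

*Proof:* We first compute the dual, as in [6]. Add to the objective of (2) the terms

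$$(\boldsymbol q-\boldsymbol{pP})\boldsymbol\nu+\mu(1-\boldsymbol{p1})+\gamma(S-\boldsymbol{ps}),\qquad\gamma\ge0.$$

With $\boldsymbol\alpha=\boldsymbol\nu+\mu\boldsymbol1$, the Lagrangian is

$$L=\sum_jq_j(\alpha_j-\mu-\log q_j)+\mu+\gamma S-\boldsymbol p(\boldsymbol{P\alpha}+\gamma\boldsymbol s+\boldsymbol r).$$

Its supremum over $\boldsymbol p,\boldsymbol q\succeq0$ is finite exactly when the constraints of (3) hold. By $\log t\le t-1$, the supremum is then $e^{-\mu-1}\sum_je^{\alpha_j}+\mu+\gamma S$, reached at $q_j=e^{\alpha_j-\mu-1}$. By the same inequality, the minimum over $\mu$ is the objective of (3), reached at $\mu=\log\sum_je^{\alpha_j}-1$. Weak duality follows because $L\ge I(\boldsymbol p)$ at every feasible point of (2).

For strong duality, we may delete any zero column of $\boldsymbol P$, since its variable $\alpha_j$ appears in no constraint and can be sent to $-\infty$. On $\mathbf R^M\times[0,\infty)$, define the convex functions

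$$g_i(\boldsymbol\alpha,\gamma)=\log\sum_je^{\alpha_j}+\gamma S-(\boldsymbol{P\alpha}+\gamma\boldsymbol s+\boldsymbol r)_i.$$

Thus $g_i$ is the dual objective minus the slack in constraint $i$. Adding a constant to every $\alpha_j$ leaves $g_i$ unchanged, and a suitable constant makes the smallest slack zero. This turns any $(\boldsymbol\alpha,\gamma)$ into a feasible point with objective $\max_ig_i$. It therefore suffices to verify the hypothesis of Lemma 1 with $V=C(S)$.

Given a positive input distribution $\boldsymbol u$, let $\boldsymbol v=\boldsymbol{uP}$ and $\alpha_j=\log v_j$. Then

$$g_i=\sum_jP_{ij}\log\frac{P_{ij}}{v_j}+\gamma(S-s_i).$$

Put $Z=\sum_iu_ie^{g_i}$, $p_i=u_ie^{g_i}/Z$, and $\boldsymbol q=\boldsymbol{pP}$. Averaging the identity $\log Z=g_i+\log(u_i/p_i)$ under $\boldsymbol p$ gives

$$\begin{aligned}\log Z&=I(\boldsymbol p)-\gamma(\boldsymbol{ps}-S)+\sum_{i,j}p_iP_{ij}\log\frac{u_iq_j}{p_iv_j}\\&\le I(\boldsymbol p)-\gamma(\boldsymbol{ps}-S).\end{aligned}\tag{4}$$

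The inequality is (1) with $x_{ij}=p_iP_{ij}$ and $b_{ij}=u_iP_{ij}q_j/v_j$, both of which sum to one.

The distribution $\boldsymbol p$ depends continuously on $\gamma$. As $\gamma\to\infty$, it converges to a distribution on the cheapest letters, whose cost is $S_{\min}\le S$. Lemma 2, with $a=I(\boldsymbol p)$ and $h=\boldsymbol{ps}-S$, now gives $\inf_\gamma\log Z\le C(S)$, as required. □

Setting $\boldsymbol s=0$ and $S=0$ gives the case without costs.

*Corollary 1:* The capacity of $\boldsymbol P$ is the infimum of $\log\sum_je^{\alpha_j}$ subject to $\boldsymbol{P\alpha}+\boldsymbol r\succeq0$.

## III. Duality for Rate Distortion

### A. The Primal Problem

Now fix a source distribution $\boldsymbol p$ on $N$ letters and finite distortions $d_{ij}\ge0$ to $M$ reconstruction letters. We take $\boldsymbol p$ positive, since letters of probability zero affect neither program below. For a nonnegative $N\times M$ matrix $\boldsymbol P$, write

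$$\boldsymbol q=\boldsymbol{pP},\qquad I(\boldsymbol P)=\sum_{i,j}p_iP_{ij}\log\frac{P_{ij}}{q_j},\qquad d(\boldsymbol P)=\sum_{i,j}p_iP_{ij}d_{ij}.$$

For $D\ge D_{\min}=\sum_ip_i\min_jd_{ij}$, the rate distortion function $R(D)$ is the optimal value of

$$\begin{array}{ll}\text{minimize}&I(\boldsymbol P)\\ \text{subject to}&\boldsymbol{P1}=\boldsymbol1,\quad d(\boldsymbol P)\le D.\end{array}\tag{5}$$

### B. Geometric Programming Dual

*Proposition 2 ([2], [6, Prop. 2]):* Let $D\ge D_{\min}$. Problem (5) has as its Lagrange dual the geometric program

$$\begin{array}{ll}\text{maximize}&\boldsymbol{p\alpha}-\gamma D\\ \text{subject to}&\log\sum_ip_ie^{\alpha_i-\gamma d_{ij}}\le0\ \text{ for all }j,\quad\gamma\ge0.\end{array}\tag{6}$$

With $z_i=e^{\alpha_i}$, $w=e^\gamma$, and the objective exponentiated, its standard form is

$$\begin{array}{ll}\text{maximize}&w^{-D}\prod_iz_i^{p_i}\\ \text{subject to}&\sum_ip_iz_iw^{-d_{ij}}\le1\ \text{ for all }j,\quad w\ge1.\end{array}$$

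- *Weak duality.* The objective of (6) is at most $R(D)$ at every feasible point.
- *Strong duality.* The supremum in (6) equals $R(D)$.

*Proof:* Write $f_j=\log\sum_ip_ie^{\alpha_i-\gamma d_{ij}}$. Add to $I(\boldsymbol P)$ the terms

$$\sum_ip_i\alpha_i\Big(1-\sum_jP_{ij}\Big)+\gamma\big(d(\boldsymbol P)-D\big),\qquad\gamma\ge0.$$

Factor $p_iP_{ij}=q_jB_{ij}$, where each column of $\boldsymbol B$ is a distribution. As $\boldsymbol P$ ranges over the nonnegative matrices, these columns and the numbers $q_j\ge0$ range freely. The Lagrangian is

$$L=\boldsymbol{p\alpha}-\gamma D-\sum_jq_j\sum_iB_{ij}\log\frac{p_ie^{\alpha_i-\gamma d_{ij}}}{B_{ij}}.$$

By (1), its minimum over $\boldsymbol B$ is $\boldsymbol{p\alpha}-\gamma D-\sum_jq_jf_j$. The infimum over $\boldsymbol q\succeq0$ is then $\boldsymbol{p\alpha}-\gamma D$ if every $f_j\le0$, and $-\infty$ otherwise. This identifies the dual. Weak duality follows because $L\le I(\boldsymbol P)$ at every feasible point of (5).

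For strong duality, define on $\mathbf R^N\times[0,\infty)$ the convex functions

$$g_j(\boldsymbol\alpha,\gamma)=f_j-\boldsymbol{p\alpha}+\gamma D.$$

Subtracting $\max_jf_j$ from every $\alpha_i$ turns any $(\boldsymbol\alpha,\gamma)$ into a feasible point with objective $-\max_jg_j$. It therefore suffices to verify the hypothesis of Lemma 1 with $V=-R(D)$.

Given a positive reconstruction distribution $\boldsymbol u$ and $\gamma\ge0$, choose each $\alpha_i$ so that

$$P_{ij}=u_je^{\alpha_i-\gamma d_{ij}}$$

has unit row sums. Then $\sum_ju_je^{f_j}=\sum_{i,j}p_iP_{ij}=1$, so $Z=\sum_ju_je^{g_j}$ equals $e^{\gamma D-\boldsymbol{p\alpha}}$. Averaging the identity $\alpha_i=\log(P_{ij}/u_j)+\gamma d_{ij}$ under $p_iP_{ij}$ gives

$$\begin{aligned}\log Z&=-I(\boldsymbol P)-\gamma\big(d(\boldsymbol P)-D\big)-\mathrm{KL}(\boldsymbol q\|\boldsymbol u)\\&\le-I(\boldsymbol P)-\gamma\big(d(\boldsymbol P)-D\big).\end{aligned}\tag{7}$$

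The matrix $\boldsymbol P$ depends continuously on $\gamma$. As $\gamma\to\infty$, each row converges to a distribution on the letters of least distortion, so the limit has distortion $D_{\min}\le D$. Lemma 2, with $a=-I(\boldsymbol P)$ and $h=d(\boldsymbol P)-D$, now gives $\inf_\gamma\log Z\le-R(D)$, as required. □

This completes the proof of the two main theorems. The primal and dual values also agree when the budget is infeasible. If $S<S_{\min}$, the feasible choice $\alpha_j=-\gamma S_{\min}$ drives (3) to $-\infty$ as $\gamma\to\infty$. If $D<D_{\min}$, the feasible choice $\alpha_i=\gamma\min_jd_{ij}$ drives (6) to $+\infty$.

### C. Extension to State Information

Chiang and Boyd also give a program for rate distortion with state information [6, Prop. 3]. Shirazi, Basher, and Permuter [19] pointed out that it need not be tight, and found a tight replacement. Our argument proves a form of their result.

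Let $i$ index the pair (source letter, encoder state), with probability $p_i>0$. Let $k$ index the decoder state, with conditional law $W_{ik}$ and marginal probability $\pi_k>0$, and put $Q_{ki}=p_iW_{ik}/\pi_k$. Let $j$ index the maps from decoder states to reconstruction letters, and let $d_{ij}$ be the expected distortion of map $j$ given $i$. The primal problem [6, eq. (38)] is (5) with the objective replaced by the conditional mutual information

$$I_W(\boldsymbol P)=\sum_{i,j,k}p_iW_{ik}P_{ij}\log\frac{P_{ij}}{q_{jk}},\qquad q_{jk}=\sum_iQ_{ki}P_{ij}.$$

Denote its optimal value by $R_W(D)$.

*Proposition 3 (cf. [19]):* For $D\ge D_{\min}$, the value $R_W(D)$ is the supremum of the following geometric program in $(\boldsymbol\alpha,\gamma,\boldsymbol y)$:

$$\begin{array}{ll}\text{maximize}&\boldsymbol{p\alpha}-\gamma D\\ \text{subject to}&\alpha_i-\gamma d_{ij}\le\sum_kW_{ik}y_{ijk}\ \text{ for all }i,j,\\&\log\sum_iQ_{ki}e^{y_{ijk}}\le0\ \text{ for all }j,k,\quad\gamma\ge0.\end{array}\tag{8}$$

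*Proof:* For any primal and dual feasible points,

$$\boldsymbol{p\alpha}-\gamma D\le\sum_{i,j,k}p_iW_{ik}P_{ij}y_{ijk}\le I_W(\boldsymbol P).$$

For the last step, apply (1) with $x_i=Q_{ki}P_{ij}/q_{jk}$ and $b_i=Q_{ki}e^{y_{ijk}}$ whenever $q_{jk}>0$, and sum with weights $\pi_kq_{jk}$.

Conversely, on the convex set given by the last line of (8), define

$$g_{ij}=\alpha_i-\gamma d_{ij}-\sum_kW_{ik}y_{ijk}-\boldsymbol{p\alpha}+\gamma D.$$

As before, a shift of $\boldsymbol\alpha$ gives a feasible point with objective $-\max_{i,j}g_{ij}$. Given a positive distribution $(u_{ij})$, put

$$v_{jk}=\frac1{\pi_k}\sum_iu_{ij}W_{ik},\qquad y_{ijk}=\log\frac{u_{ij}}{p_iv_{jk}},$$

so that $\sum_iQ_{ki}e^{y_{ijk}}=1$. As in the iteration of [9], choose $\alpha_i$ so that

$$P_{ij}=\exp\Big(\alpha_i-\gamma d_{ij}+\sum_kW_{ik}\log v_{jk}\Big)$$

has unit row sums. Then $u_{ij}e^{g_{ij}}=p_iP_{ij}e^{\gamma D-\boldsymbol{p\alpha}}$, and hence

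$$\begin{aligned}\log\sum_{i,j}u_{ij}e^{g_{ij}}&=\gamma D-\boldsymbol{p\alpha}\\&=-I_W(\boldsymbol P)-\gamma\big(d(\boldsymbol P)-D\big)-\sum_{j,k}\pi_kq_{jk}\log\frac{q_{jk}}{v_{jk}}.\end{aligned}$$

The last sum is nonnegative, because $(\pi_kq_{jk})$ and $(\pi_kv_{jk})$ are distributions. Lemmas 2 and 1 now apply exactly as after (7). □

The program in [6, Prop. 3] is the restriction of (8) to $y_{ijk}=\alpha_i-\gamma d_{ij}$, so it is a valid lower bound. Its strong duality assertion, however, is false. Take a uniform binary source, no encoder state, Hamming distortion, and $D=0$. Let the decoder state be the source bit flipped with probability $\rho\in(0,1/2)$. Zero distortion means that the source is determined by $(j,k)$, so

$$R_W(0)=-\rho\log\rho-(1-\rho)\log(1-\rho)>-\log(1-\rho).$$

In the restricted program, take $k=i$ and let $j$ be the constant map with value $i$. That constraint forces $(1-\rho)e^{\alpha_i}\le1$, so the optimal value is at most $-\log(1-\rho)$.

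## IV. Shannon Duality in the Proof

Propositions 1 and 2 have the same proof under the following correspondence.

| | Channel capacity | Rate distortion |
|---|---|---|
| Weights $\boldsymbol u$ lie on | input letters | reconstruction letters |
| Choice of $\boldsymbol\alpha$ | $\log\sum_iu_iP_{ij}$ | $-\log\sum_ju_je^{-\gamma d_{ij}}$ |
| Primal point produced | input distribution | test channel |
| Term discarded | $\mathrm{KL}(\boldsymbol p\Vert\boldsymbol u)-\mathrm{KL}(\boldsymbol q\Vert\boldsymbol v)$ | $\mathrm{KL}(\boldsymbol q\Vert\boldsymbol u)$ |
| Value $V$ | $C(S)$ | $-R(D)$ |

In both cases the weights stay positive, so the zero probabilities of an optimal solution never arise. The smallest budget is not a separate case, because Lemma 2 allows $\gamma^*=\infty$.

The proof also gives an explicit bound. If $S>S_{\min}$ or $D>D_{\min}$, respectively, then $\gamma^*$ is finite and $\gamma^*h(\gamma^*)=0$. Using $\gamma^*$ at each step permits $c=V$ in the proof of Lemma 1. After $T$ steps, the shifted average is dual feasible, with objective within $(\log N)/T$ of $C(S)$ or within $(\log M)/T$ of $R(D)$.

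## V. Conclusion

For finite alphabets, strong duality for channel capacity and rate distortion follows from one Blahut–Arimoto inequality for each problem and two short lemmas. The argument constructs nearly optimal dual points directly, without first solving the primal problem. It covers every feasible budget and extends to the corrected dual with state information.

## Appendix: Attainment and Several Budgets

The two supplements below use compactness, and the second also uses derivatives. Neither is needed for Propositions 1–3.

### A. Attainment of the Dual Optimum

*The infimum in (3) is attained if $S>S_{\min}$ and $\boldsymbol P$ has no zero column.* It suffices to minimize $\max_ig_i$ subject to $\sum_je^{\alpha_j}=1$. Then $\alpha_j\le0$, and $g_i\ge\gamma(S-s_i)$ by (1). On a sublevel set of $\max_ig_i$, a cheapest letter therefore bounds $\gamma$. The inequality

$$-P_{ij}\alpha_j\le g_i+r_i-\gamma(S-s_i)$$

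then bounds each $\alpha_j$ below. So the sublevel sets are compact.

*The supremum in (6) is attained if $D>D_{\min}$.* Feasibility gives $\alpha_i\le\gamma\min_jd_{ij}-\log p_i$, so the objective is at most

$$-\sum_ip_i\log p_i-\gamma(D-D_{\min}).$$

Consider the feasible points with nonnegative objective, which include the origin. On this set $\gamma$ is bounded, so each $\alpha_i$ is bounded above. Since $\boldsymbol{p\alpha}\ge0$, each $\alpha_i$ is also bounded below. So the set is compact.

### B. Several Budgets

*Propositions 1 and 2 hold for any finite number of jointly feasible cost or distortion constraints,* with $\gamma$ a nonnegative vector and its products read as inner products. These are the extensions (15) and (31) of [6].

Only Lemma 2 needs replacing. Fix $\boldsymbol u$ and let $\varphi(\boldsymbol\gamma)=\log Z$ be the function in (4) or (7), so that $\varphi\le a-\boldsymbol\gamma^T\boldsymbol h$. In the two problems, $\varphi$ equals

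$$\log\sum_iu_i\exp\Big(\sum_jP_{ij}\log\frac{P_{ij}}{v_j}+\boldsymbol\gamma^T(\boldsymbol S-\boldsymbol s_i)\Big)\quad\text{and}\quad\boldsymbol\gamma^T\boldsymbol D+\sum_ip_i\log\sum_ju_je^{-\boldsymbol\gamma^T\boldsymbol d_{ij}},$$

respectively. In both cases $\nabla\varphi=-\boldsymbol h$.

Suppose that $\varphi\ge c>V$ for all $\boldsymbol\gamma\succeq0$. For $\delta>0$, let $\boldsymbol\gamma$ minimize $\varphi+\delta\|\boldsymbol\gamma\|^2/2$ over $\boldsymbol\gamma\succeq0$. Comparison with the origin gives $\delta\|\boldsymbol\gamma\|^2\le2(\varphi(0)-c)$, so $\delta\boldsymbol\gamma\to0$ as $\delta\to0$. At the minimizer, each partial derivative is nonnegative, and it vanishes if its coordinate is positive. Thus

$$\boldsymbol h\preceq\delta\boldsymbol\gamma,\qquad\boldsymbol\gamma^T\boldsymbol h=\delta\|\boldsymbol\gamma\|^2\ge0,$$

and so $a\ge\varphi\ge c$. As $\delta\to0$, any limit point of the associated input distributions or test channels is feasible and has $a\ge c>V$. This contradicts the definition of $V$. Hence $\inf\varphi\le V$, and Lemma 1 applies.
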